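\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\B}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\bR}{\bm{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bh}{\bm{h}}

\title{A Short Proof of Causal Identifiability for Directed Cyclic Graphs
on Multivariate Functional Data}
\author{Claude}
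\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy, Wong and Ni (2023) state that the directed cyclic graph of their
functional structural equation model is identifiable from noisy, discretely
sampled curves. Read literally, the statement is false. Its proof relies on
three unstated conventions, and we give a counterexample for each. We then give
a short proof of a corrected theorem, which includes every case that these
conventions admit. The proof has two steps. The edges of a polytope determined
by the data distribution reveal the structural equations up to order and scale.
Any reordering then gives the two models reciprocal eigenvalues, which stability
forbids. The only result quoted is the identifiability of finite Gaussian
mixtures. The argument also covers cycles that touch in one node, and it extends
to unknown orthonormal bases.
\end{abstract}

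\section{Introduction}

\paragraph{Motivation.}
The FENCE model of \citet{RWN}, henceforth RWN, describes feedback among random
functions, such as signals recorded from different brain regions. A fitted graph
can be read causally only if no other graph yields the same distribution. This
is the content of Theorem~2.1 of RWN. Their proof first recovers the order among
the cycles by tracking the zeros of a mixing matrix row by row. It then treats
each cycle by a case analysis of permutation matrices. Our aim is a proof that
needs neither computation.

\paragraph{Challenges.}
There are three obstacles. (i) The data follow a Gaussian mixture whose
components are unlabeled, so we are not told which two components differ in just
one exogenous variable. (ii) Each node carries several scalar equations. A rival
model may reassign some of them and keep the others, and the graph on the scalar
coordinates need not have disjoint cycles. (iii) The printed statement has
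counterexamples, so its hypotheses must first be made precise.

\paragraph{Related work.}
We know of no proof for this model other than that of RWN. Its acyclic
predecessor is due to \citet{Zhou}. Both papers start from the identifiability
of Gaussian mixtures, and so do we. We also take from RWN the idea of looking at
rank-one differences between components.

For scalar nodes observed without noise, \citet{Shimizu} and \citet{Lacerda} use
independent component analysis to recover the equations up to order and scale.
\citet[Theorems 4--6]{Lacerda} observe that reversing a cycle inverts the product
of its coefficients, so that at most one model with disjoint cycles is strictly
stable. Our second step is their idea, carried over to vector-valued nodes.
Still for scalar nodes, \citet[Theorem 3.5]{Drton} describe all equivalent
graphs, and \citet{Sharifian} and \citet{Madaleno} show that these graphs have
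the same strong components.

Our Lemma~\ref{lem:lines} is the Gaussian mixture case of a classical uniqueness
theorem for linear structures (\citealp[Chapter 10]{KLR}; \citealp{EK}). We do
not use that theorem. We derive the case we need from a standard property of
Minkowski sums \citep[see][]{GS}, whose proof we include.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a short proof of the corrected theorem
(Theorem~\ref{thm:main}). Taking a convex hull removes the need to label
components. Following one orbit of a permutation replaces both the row-by-row
induction and the case analysis.
\item We show that none of the corrections can be omitted
(Section~\ref{sec:examples}).
\item We extend the argument to unknown orthonormal bases, as used by RWN for
inference (Proposition~\ref{prop:basis}).
\end{enumerate}

\section{Model Definition and causal identifiability}

\subsection{Notations}
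Graphs are directed, have node set $[p]=\{1,\dots,p\}$, and have no self-loops.
Walks, paths and cycles follow the arrows, and only walks may revisit a node. A
\emph{strong component} is a maximal set of mutually reachable nodes. A square
matrix is \emph{monomial} if each row and each column has exactly one nonzero
entry.

The \emph{components} of a finite Gaussian mixture are the distinct nondegenerate
Gaussian laws that receive positive weight. We quote one result: \emph{a finite
Gaussian mixture on $\mathbb{R}^n$ determines its set of components}
\citep{YS}. In particular, the mixture is non-Gaussian exactly when it has at
least two components.

\subsection{Model framework}
In FENCE, the $j$th random function is
$Y_j=\sum_{k=1}^{K_j}\alpha_{jk}\phi_{jk}+\beta_j$. The functions $\phi_{jk}$
form a basis of the subspace that carries the causal effects, and $\beta_j$ is
orthogonal to that subspace. Each $Y_j$ is measured with noise at finitely many
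points. Stacking the coefficients in $\bm\alpha$ and the measurements in $\X$
gives
\begin{equation}\label{eq:model}
\bm\alpha=\B\bm\alpha+\bm\epsilon,\qquad \X=\Ph\bm\alpha+\bm\beta+\bm e .
\end{equation}
Here $\Ph=\operatorname{diag}(\Ph_1,\dots,\Ph_p)$ and $\bm\beta$ hold the sampled
values of the $\phi_{jk}$ and the $\beta_j$. The entries of $\bm e$ are centered
Gaussians with positive variances. The matrix $\B$ has blocks $\B_{j\ell}$ of
size $K_j\times K_\ell$, with $\B_{jj}=\bm 0$. The graph $\G$ contains
$\ell\to j$ exactly when $\B_{j\ell}\ne\bm 0$.

We write $\cS$ for such a model and mark the ingredients of a second model
$\cS'$ with primes. An index $a=(j,k)$ of $\bm\alpha$ is a \emph{coordinate},
and $v(a)=j$ is its node.

\subsection{Causal identifiability}

\begin{definition}[Causal identifiability]
The model $\cS$ is causally identifiable within a class of models if every
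$\cS'$ in the class that gives $\X$ the same law has $\G'=\G$.
\end{definition}

The six assumptions of RWN are as follows.

\begin{assumption}[Causal sufficiency]\label{a1}
Nothing is confounded: the entries of $\bm\epsilon$, $\bm e$ and the vector
$\bm\gamma$ of Assumption~\ref{a5} are mutually independent.
\end{assumption}

\begin{assumption}[Disjoint cycles]\label{a2}
Distinct cycles of $\G$ share at most one node.
\end{assumption}

This is the condition that RWN state. Their proof treats only cycles that share
no node. We cover both readings.

\begin{assumption}[Stability]\label{a3}
Every eigenvalue $\lambda$ of $\B$ satisfies $|\lambda|\le1$ and $\lambda\ne1$.
\end{assumption}

\begin{assumption}[Non-Gaussianity]\label{a4}
Each entry of $\bm\epsilon$ is a finite Gaussian mixture with at least two
components.
\end{assumption}

\begin{assumption}[Non-causal dependency]\label{a5}
$\bm\beta=\bC\bm\gamma$, where $\bC$ is a block diagonal matrix and each of the
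finitely many entries of $\bm\gamma$ is a finite Gaussian mixture, possibly with
one component.
\end{assumption}

\begin{assumption}[Sufficient sampling locations]\label{a6}
The columns of $\Ph$ are linearly independent.
\end{assumption}

RWN assert identifiability under these assumptions alone.
Section~\ref{sec:examples} shows that this cannot be proved. The corrected
statement is the following.

\begin{theorem}\label{thm:main}
Let $\cS$ satisfy Assumptions \ref{a1}--\ref{a6}, and suppose that
\begin{enumerate}
\item[\textup{(a)}] no eigenvalue of $\B$ is a root of unity;
\item[\textup{(b)}] no nonzero column of $\bC$ that multiplies a non-Gaussian
entry of $\bm\gamma$ lies in the column space of $\Ph$.
\end{enumerate}
Then $\cS$ is causally identifiable among all models that satisfy Assumptions
\ref{a1}--\ref{a6} with the same $\Ph$. In fact, any such model with the same
law has $\B'=\B$.
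\end{theorem}

The rival model need not satisfy (a) or (b). Its matrix $\bC'$, its mixtures and
its noise variances are free.

The theorem includes every case that the proof of RWN addresses. That proof
(Section~A of their supplement) adopts three conventions.
\begin{itemize}
\item The covariance identity in its Step~1 uses the same $\Ph$, and the same
$\bC$, for both models.
\item Its Step~2 takes all eigenvalues to have modulus strictly below $1$. This
implies (a).
\item Its Step~1 identifies the components of the two models that carry the same
mixture labels of $\bm\epsilon$ and $\bm\gamma$. When labels match in this way,
the models still agree after conditioning on the labels of $\bm\gamma$. In the
conditional models $\bm\gamma$ is Gaussian, so (b) is vacuous and the theorem
applies to them.
\end{itemize}

The common basis can be dropped in the setting that RWN use for inference. For
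each $j$, fix a linear space $\mathcal F_j$ of functions that are determined by
their values at the sampling points of $Y_j$, such as a sufficiently sampled
spline space. Call a model \emph{orthonormal} if, for each $j$, we have
$\beta_j=\sum_k\gamma_{jk}\psi_{jk}$ and the $\phi_{jk}$ and $\psi_{jk}$ together
form an orthonormal family in $\mathcal F_j$. These functions, and the numbers
$K_j$, may vary from model to model.

\begin{proposition}\label{prop:basis}
Within the class of orthonormal models that satisfy Assumptions
\ref{a1}--\ref{a6}, every model whose matrix $\B$ has spectral radius below $1$
is causally identifiable.
\end{proposition}

The proof of Theorem~\ref{thm:main} is in Section~\ref{app:main} of the
Supplementary Materials. Step~1 shows that $\I-\B'$ has the rows of $\I-\B$, up
to order and scale. Step~2 shows that the order cannot change.
Section~\ref{app:basis} adapts these steps to Proposition~\ref{prop:basis}.

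\section{Counterexamples}\label{sec:examples}

Each example gives two models that satisfy Assumptions \ref{a1}--\ref{a6}, give
$\X$ the same law, and have different graphs. Each violates just one of the
three further requirements of Theorem~\ref{thm:main}.

\begin{example}[Without (a)]
Take $p=3$, $K_j=1$ and $\bC=\bm 0$. With indices modulo $3$, the systems
\[
\alpha_j=-\alpha_{j-1}+\epsilon_j\quad(j=1,2,3)
\qquad\text{and}\qquad
\alpha_j=-\alpha_{j+1}+\epsilon_{j+1}\quad(j=1,2,3)
\]
consist of the same three equations. Their graphs are the two oppositely
directed triangles. In both, the eigenvalues are the cube roots of $-1$, which
Assumption~\ref{a3} permits. This is the boundary case of the cycle reversal of
\citet{Lacerda}.
\end{example}

\begin{example}[Without (b)]
Take $p=2$ and $Y_j(t)=\alpha_j+\gamma_j\cos(2\pi mt)$, sampled at $t=u/m$ for
$u\in[m]$. The cosine is orthogonal to the constants in $L^2[0,1]$, but it equals
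$1$ at every sampling point. Let $s_0,s_1,s_2$ be non-Gaussian finite Gaussian
mixtures and let $z_1,z_2$ be standard normal, all independent. Set
\begin{align*}
\cS&:\quad \alpha_1=s_0,\quad \alpha_2=\alpha_1+s_2,\quad
\bm\gamma=(s_1+z_1,\ z_2),\\
\cS'&:\quad \alpha_2=s_0,\quad \alpha_1=\alpha_2+s_1,\quad
\bm\gamma=(z_1,\ s_2+z_2).
\end{align*}
Both give $X_{ju}=s_0+s_j+z_j+e_{ju}$, with the same $\Ph$ and $\bC$ and with all
eigenvalues zero. The graphs are $1\to2$ and $2\to1$. Ambiguities of this kind
are familiar from models with measurement error \citep{Zhang}.
\end{example}

\begin{example}[Without a common basis]
Take $\bC=\bm 0$, $Y_1=x_1\phi_1+x_2\phi_2$, $Y_2=y\phi_1$ and $Y_3=w\phi_1$,
where
\[
x_1=-y+\epsilon_1,\quad x_2=y+\epsilon_2,\quad
y=x_1+x_2+w+\epsilon_3,\quad w=\epsilon_4 .
\]
In the basis $(\phi_1,\phi_2-\phi_1)$, the coefficients of $Y_1$ are $s=x_1+x_2$
and $x_2$. The same equations can now be written as
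\[
s=y-w-\epsilon_3,\quad x_2=y+\epsilon_2,\quad
y=x_2-s+\epsilon_1,\quad w=\epsilon_4 .
\]
In each system the two loops through $y$ have gains $1$ and $-1$, which cancel,
so all eigenvalues are zero. Both graphs contain $1\rightleftarrows2$. The
remaining edge is $3\to2$ in the first and $3\to1$ in the second. Thus
orthonormality cannot be dropped from Proposition~\ref{prop:basis} either.
\end{example}

\section{Discussion}
The proof separates the roles of the assumptions. The distributional ones serve
only to recover the equations up to order and scale. Disjointness of the cycles
ensures that, within its strong component, a reassigned equation involves just
two nodes. Stability then decides which of the two is the effect. We have not
characterized the models that remain identifiable when the basis is entirely
unrestricted.

\newpage
\begin{center}\Large\textbf{Supplementary Materials}\end{center}
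\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:lines}
Let $\X=\sum_{i=1}^q\bh_is_i+\bm e$, where the $\bh_i\in\mathbb R^n$ are fixed,
the $s_i$ are finite Gaussian mixtures, $\bm e$ is a centered nondegenerate
Gaussian vector, and $s_1,\dots,s_q,\bm e$ are independent. Then the law of $\X$
determines the set of lines
\[
\{\mathbb R\bh_i:\ \bh_i\ne\bm 0\text{ and $s_i$ is non-Gaussian}\}.
\]
\end{lemma}

\begin{proof}
Record a Gaussian law as the $n\times(n+1)$ matrix
$[\,\text{mean}\mid\text{covariance}\,]$, and put
\[
\Theta_i=\bigl\{[\,\mu\bh_i\mid\tau\bh_i\bh_i^\top\,]:\
N(\mu,\tau)\text{ is a component of }s_i\bigr\},
\qquad P_i=\operatorname{conv}\Theta_i .
\]
Then $\X$ is a finite Gaussian mixture whose set of components is
$[\,\bm 0\mid\operatorname{Cov}\bm e\,]+\Theta_1+\dots+\Theta_q$. The law of $\X$
determines this set, and hence the polytope $P=P_1+\dots+P_q$ up to translation.

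The edge directions of $P$ are those of the $P_i$ taken together, where a segment
counts as its own edge. Indeed, the face of $P$ on which a linear functional $f$
is maximal is the sum of the corresponding faces of the $P_i$. So every edge of
$P$ is parallel to an edge of some $P_i$. Conversely, let $f$ expose an edge of
$P_i$ with direction $D$. Perturb $f$ slightly, keeping $f(D)=0$, so that it
separates any two points of any one $\Theta_k$ whose difference is not parallel
to $D$. It still exposes that edge, and in each $P_k$ it exposes a point or a
segment parallel to $D$. So it exposes an edge of $P$ parallel to $D$.

Now $P_i$ has an edge exactly when it is not a point, that is, when
$\bh_i\ne\bm 0$ and $s_i$ is non-Gaussian. The direction of such an edge is a
nonzero matrix whose columns are multiples of $\bh_i$. The required lines are
therefore the column spaces of the edge directions of $P$.
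\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cS'$ satisfy Assumptions \ref{a1}--\ref{a6}, with the same $\Ph$ and the
same law as $\cS$.

\medskip\noindent\textbf{Step 1.}
By \eqref{eq:model}, $\X=\Ph(\I-\B)^{-1}\bm\epsilon+\bC\bm\gamma+\bm e$, and
likewise for $\cS'$. Each column of $\Ph(\I-\B')^{-1}$ is nonzero and multiplies
a non-Gaussian variable. By Lemma~\ref{lem:lines}, it is parallel either to a
column of $\Ph(\I-\B)^{-1}$ or to a nonzero column of $\bC$ that multiplies a
non-Gaussian variable. Condition (b) excludes the latter. Cancelling $\Ph$, each
column of $(\I-\B')^{-1}$ is a multiple of a column of $(\I-\B)^{-1}$. Both
matrices are invertible, so
\begin{equation}\label{eq:mono}
\I-\B'=\M(\I-\B)\qquad\text{with $\M$ monomial.}
\end{equation}

\medskip\noindent\textbf{Step 2.}
Let $\bu_a$ be the unit row vector of coordinate $a$. Define a permutation $\pi$
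and numbers $d_a\ne0$ by $\bu_{\pi(a)}\M=d_a\bu_a$. Then \eqref{eq:mono} reads
\begin{equation}\label{eq:rows}
\bu_{\pi(a)}(\I-\B')=d_a\bu_a(\I-\B).
\end{equation}
If $\pi$ is the identity, the unit diagonals give $d_a=1$ for all $a$, so
$\B'=\B$. Suppose it is not.

Take any $a$ with $\pi(a)\ne a$, and read \eqref{eq:rows} on the columns of node
$v(\pi(a))$. There the left side is $\bu_{\pi(a)}$. If $v(a)$ were the same node,
the right side would be $d_a\bu_a$, which is impossible. So the two nodes differ
and, on those columns,
\begin{equation}\label{eq:shift}
\bu_a\B=c_a\bu_{\pi(a)},\qquad c_a=-1/d_a .
\end{equation}
In particular, $\G$ contains $v(\pi(a))\to v(a)$. Each nontrivial orbit of $\pi$
thus traces a closed walk, and so stays in one strong component of $\G$.

Group the coordinates by strong components of $\G$, in topological order. Then
$\B$ is block triangular and $\M$ is block diagonal, so $\B'$ is block triangular
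by \eqref{eq:mono}. Passing to one diagonal block preserves \eqref{eq:rows} and
creates no new eigenvalues. We may therefore assume that $\G$ is strongly
connected, with $\pi$ still not the identity.

Now \eqref{eq:shift} holds on \emph{all} columns. If distinct cycles share no
node, this is immediate: every edge lies on a cycle, so $v(a)$ has only one
parent. If cycles may touch, it is Lemma~\ref{lem:touch} below. Substituting
\eqref{eq:shift} into \eqref{eq:rows} gives $\bu_{\pi(a)}\B'=c_a^{-1}\bu_a$.

So $\B$ moves the unit vectors of an orbit forward, and $\B'$ moves them back.
Let the orbit of $a$ have length $r$, and let $g$ be the product of the $c_b$
over it. Then
\[
\bu_a\B^r=g\,\bu_a,\qquad \bu_a(\B')^r=g^{-1}\bu_a .
\]
Assumption~\ref{a3} for the two models gives $|g|\le1$ and $|g^{-1}|\le1$, so
$g=\pm1$. Hence $1$ is an eigenvalue of $\B^{2r}$, which contradicts (a).
\end{proof}

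The next lemma is needed only for cycles that touch, a case that the proof of RWN
does not treat. In Step~2 it is applied with $W(a)$ the set of nodes on whose
columns the row \eqref{eq:rows} is nonzero.

\begin{lemma}\label{lem:touch}
Let $\pi$ permute the coordinates, and for each coordinate $a$ let $W(a)$ be a
set of nodes containing $v(a)$ and $v(\pi(a))$. Let $\G$ consist of all edges
from $W(a)$ to $v(a)$, and $\G'$ of all edges from $W(a)$ to $v(\pi(a))$, over
all $a$ and omitting self-loops. Suppose that $\G$ is strongly connected and that
both graphs satisfy Assumption~\ref{a2}. If $v(a)\ne v(\pi(a))$, then $W(a)$
contains no third node.
\end{lemma}

\begin{proof}
For every $b$, the nodes $v(b)$ and $v(\pi(b))$ are equal or $\G'$ contains
$v(b)\to v(\pi(b))$. Going round the orbit, $v(\pi(b))$ reaches $v(b)$ in $\G'$,
and hence so does all of $W(b)$. Thus $\G'$ is also strongly connected.

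Put $j=v(a)$ and $\ell=v(\pi(a))$. An \emph{excursion} is a walk of positive
length from $j$ to $j$ that avoids $j$ in between. Shortening its interior to a
path gives a cycle with the same first and last edges. By Assumption~\ref{a2},
cycles that share an edge coincide. So in either graph, two excursions have the
same first edge if and only if they have the same last edge.

For $x\ne j$, all walks in $\G$ from $x$ that stop on first reaching $j$
therefore have the same last edge, as we see by prefixing one fixed path from $j$
to $x$. Call this edge $F(x)\to j$. Then $F(x)=x$ for every parent $x$ of $j$,
and $F$ is constant along edges of $\G$ that avoid $j$. In particular, $F$ is
constant on each $W(b)$ that does not contain $j$.

Suppose that $w\in W(a)\setminus\{j,\ell\}$, and take a shortest path
$j\to y_1\to\dots\to y_s=w$ in $\G'$. For $i\ge2$, the edge $y_{i-1}\to y_i$
comes from some $W(b)$ with $v(\pi(b))=y_i$. This set omits $j$, since otherwise
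$j\to y_i$ would be a shortcut. Hence $F(y_1)=F(w)=w\ne\ell=F(\ell)$, and so
$y_1\ne\ell$. Now $\G'$ contains the walks $j\to\ell$ and
$j\to y_1\to\dots\to w\to\ell$. Continue both by the same path from $\ell$ to
$j$. The resulting excursions have the same last edge and different first edges,
a contradiction.
\end{proof}

\section{Proof of Proposition \ref{prop:basis}}\label{app:basis}

\begin{proof}
Let $\cS$ and $\cS'$ be models in the class with the same law, and let $\B$ have
spectral radius below $1$.

\medskip\noindent\textbf{Step 1.}
In each model, move the non-Gaussian entries of $\bm\gamma$ into $\bm\alpha$ and
$\bm\epsilon$, and pad the coefficient matrix with zeros. This preserves the
graph, the spectral radius and all the assumptions. Lemma~\ref{lem:lines} now
gives $\Ph(\I-\B)^{-1}=\Ph'(\I-\B')^{-1}\M$ with $\M$ monomial. So $\Ph_j$ and
$\Ph_j'$ have the same column space, and $\Ph_j=\Ph_j'\bR_j$ with $\bR_j$
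invertible. Functions in $\mathcal F_j$ are determined by their samples, so
$\bR_j$ also relates the two orthonormal families and is therefore orthogonal.
With $\bR=\operatorname{diag}(\bR_1,\dots,\bR_p)$, we obtain
\begin{equation}\label{eq:R}
(\I-\B')\bR=\M(\I-\B).
\end{equation}

\medskip\noindent\textbf{Step 2.}
Define $\pi$ and $d_a$ as before, and call $a$ \emph{moved} if
$v(\pi(a))\ne v(a)$. If no coordinate is moved, then
$\M=\operatorname{diag}(\M_1,\dots,\M_p)$ and
$\B'_{j\ell}\bR_\ell=\M_j\B_{j\ell}$ for $j\ne\ell$, so $\G'=\G$.

Suppose that some coordinate is moved. On the columns of node $v(\pi(a))$, row
$\pi(a)$ of \eqref{eq:R} is a row of $\bR_{v(\pi(a))}$, and so is nonzero. Hence
$\G$ contains $v(\pi(a))\to v(a)$ for each moved $a$. As in
Section~\ref{app:main}, we may restrict to a strong component of $\G$ that
contains a moved coordinate. Multiplication by $\bR$ does not change the set of
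nodes on which a row is nonzero, so Lemma~\ref{lem:touch} applies. For moved $a$,
row $\pi(a)$ of \eqref{eq:R} is thus supported on the nodes $v(a)$ and
$v(\pi(a))$. Comparing blocks gives
\begin{align*}
\bu_{\pi(a)}\bR&=-d_a\bu_a\B,\qquad \bu_{\pi(a)}\B'\bR=-d_a\bu_a
&&\text{if $a$ is moved},\\
\bu_{\pi(b)}\bR&=d_b\bu_b &&\text{if $b$ is not moved}.
\end{align*}
Let $V$ be the span of the $\bu_a$ with $a$ moved. The rows of $\bR$ are
orthogonal, so $\bu_a\B\perp\bu_b$ for $a$ and $b$ as above. Thus
$V\B\subseteq V$. The first line also shows that $\B\bR^{-1}\B'\bR$ is the
identity on $V$. Take a left eigenvector of $\B$ in the complexification of $V$,
with eigenvalue $\lambda$. Then $\lambda\ne0$, and $1/\lambda$ is an eigenvalue
of $\B'$. Since $|\lambda|<1$, this contradicts Assumption~\ref{a3} for $\cS'$.
\end{proof}

\end{document}
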